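# Failure of Least-Squares Gradient Approximation with Random Shallow ReLU Networks, with Control Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control methods fit a shallow network with fixed input parameters to a value function, and then use the gradient of the network for feedback. Lamperski and Salapaka proved that, with $m$ random ReLU neurons, suitable output parameters approximate a smooth function and its gradient uniformly with error $O((\log(m)/m)^{1/2})$. We ask whether the least-squares fit to the function values inherits this guarantee. It does not, even for a fixed smooth target and unlimited noiseless data. In dimension one, the uniform gradient error converges in distribution to a Fréchet law that does not depend on the sampling density of the neurons. On a ball in dimension $n\ge4$, it diverges at least like $m^{(n-3)/(2n)-o(1)}$ for every sufficiently smooth non-affine target. For scalar systems, we compute the limiting probability that the resulting feedback traps the state away from its target.

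## I. Introduction

Continuous-time policy iteration obtains each policy from the gradient of an approximate value function. Standard analyses therefore assume that this gradient is uniformly accurate [1], [2]. Lamperski and Salapaka [3] showed that random ReLU neurons can meet the assumption. Their output parameters come from importance sampling, which requires an integral representation of the unknown function. Their experiment, like much of the practice, uses least squares instead, with an objective that is not specified. We study the basic choice, the unregularized $L_2$ fit to the function values.

The values themselves are fitted very well. Liu, Mao, and Xu [4] proved an $L_2$ rate of $(\log(m)/m)^{(n+3)/(2n)}$ for random neurons. The closest results on derivatives appear to be those of Y. Liu, Mao, and Xu [5]. They bound interior $H^s$ errors of regularized least squares in terms of the covering and separation of the neurons. In the negative direction, Crouzeix and Thomée [6] showed that $L_2$ projections onto splines can have unbounded $W^{1,p}$ operator norms on strongly graded meshes. Random feature interpolants of noisy labels can also have large gradients [7]. These results do not determine the uniform gradient error for typical neurons and one fixed, smooth, noiseless target.

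Our main contribution is to show that this error does not tend to zero when $n=1$ or $n\ge4$. For $n=1$ we find its exact limit law, which is produced by pairs of nearly coincident neurons. For $n\ge4$ we prove polynomial divergence, which is produced by neurons that are active only on thin caps of the ball. For $n=2,3$ we prove weaker statements, which still exclude a bound of the form in [3].

Section II states and proves the approximation results. Section III applies them to policy evaluation and gives a remedy, and Section IV concludes.

## II. Gradient Errors of Least Squares

### A. Background

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathcal B$ is the closed unit ball of $\mathbb R^n$. Other radii follow by rescaling. The inner product and norm of $L_2(\mathcal B)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Constants $C$ do not depend on $m$, and $\asymp$ denotes equality up to such constants. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$. We write $X\preceq Y$ if $X\le m^{o(1)}Y$, where the $o(1)$ is deterministic and uniform over the functions, points, and indices involved.

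For $\theta=(\alpha,t)$, let $\phi_\theta(x)=\max\{\alpha^\top x-t,0\}$. The neurons $\theta_1,\dots,\theta_m$ are independent samples from a density $P$ on $\mathbb S^{n-1}\times[-1,1]$, and $\phi_i=\phi_{\theta_i}$. Let $\mathcal V$ be the space of networks
$$w(x)=a^\top x+b+\sum_{i=1}^m c_i\phi_i(x).$$
The vector of all output parameters, including $a$ and $b$, is denoted by $c$.

**Assumption 1.** There is a number $\rho$ such that the Fourier transform of $f$ satisfies $|\hat f(\omega)|(1+|\omega|^{n+3})\le\rho$ for all $\omega$.

**Assumption 2.** The density $P$ is continuous and positive.

Assumption 1 is the smoothness condition of [3]. The least-squares network and its gradient error are
$$f_L=\arg\min_{w\in\mathcal V}\|f-w\|,\qquad E_m=\operatorname*{ess\,sup}_{x\in\mathcal B}|\nabla f_L(x)-\nabla f(x)|.$$
For fixed neurons, $f_L$ is the limit of discrete least-squares fits on finer and finer uniform grids. The hyperplanes of the neurons are almost surely distinct, and $\nabla f_L$ jumps by $c_i\alpha_i$ across the $i$th one. Hence
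$$E_m\ge\tfrac12\max_i|c_i|.\tag{1}$$

### B. A Limit Law and a Divergence Result

The limit law involves one absolute constant. Given a sequence of spacings $\delta_j$, define a sequence $q$ and an averaging operator $M$ by
$$q_j=\delta_j^2-\delta_j\delta_{j+1}+\delta_{j+1}^2,\qquad (Me)_j=\frac{\delta_je_{j-1}+\delta_{j+1}e_{j+1}}{\delta_j+\delta_{j+1}}.$$
Then
$$0\le(M^lq)_j\le\sum_{i=j-l}^{j+l+1}\delta_i^2,\tag{2}$$
where out-of-range terms are omitted. Take $\delta_0=0$, let $\delta_1,\delta_2,\dots$ be independent standard exponential variables, and set
$$W=\frac18\sum_{l\ge0}\left(-\tfrac12\right)^l(M^lq)_0,\qquad \kappa=\mathbb E|W-W'|,$$
where $W'$ is an independent copy of $W$. By (2), the series converges in $L_1$. If $\delta_1\to\infty$ with the other spacings fixed, then $W/\delta_1^2\to1/12$. So $W$ is not constant, and $0<\kappa<\infty$.

**Theorem 1.** *Let $n=1$ and $f\in C^2[-1,1]$, and let Assumption 2 hold. For every closed interval $I\subset[-1,1]$ and all continuous $y_-,y_+:I\to(0,\infty]$,*
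$$\lim_{m\to\infty}\mathbb P\left(-y_-<f_L'-f'<y_+\text{ a.e. on }I\right)=\exp\left(-\frac\kappa2\int_I|f''|\left(\frac1{y_-}+\frac1{y_+}\right)dx\right).$$
*In particular, for all $y>0$,*
$$\lim_{m\to\infty}\mathbb P(E_m\le y)=\exp\left(-\frac\kappa y\int_{-1}^1|f''(x)|\,dx\right).$$

The limit does not involve $P$, so adapting the density to the target does not help.

**Theorem 2.** *Let $n\ge3$, let Assumptions 1 and 2 hold, and suppose that $f$ is not affine on $\mathcal B$. For every $\epsilon>0$, w.h.p.*
$$E_m\ge m^{\frac{n-3}{2n}-\epsilon}.$$

Thus $E_m\to\infty$ in probability for $n\ge4$, and no polynomial rate of convergence holds for $n=3$. The next result also covers $n=2$.

**Proposition 1.** *Let $n\ge2$ and $m\ge2$, with $f$ and $P$ as in Theorem 2. Then $\liminf_{y\to\infty}y\,\mathbb P(E_m>y)>0$. In particular, $\mathbb E[E_m]=\infty$.*

### C. Technical Lemmas

For $n=1$, the knots $\alpha_it_i$ are independent with a continuous positive density $p$, and $\mathcal V$ is the space of linear splines with these knots. Order them as $-1=x_0<x_1<\dots<x_{m+1}=1$. Set $\delta_j=x_j-x_{j-1}$ and $\delta_0=\delta_{m+2}=0$.

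**Lemma 1.** *For $n=1$, the errors $e_j=f_L(x_j)-f(x_j)$ satisfy*
$$e=-\frac18\sum_{l\ge0}\left(-\tfrac12\right)^lM^l\tilde q,\qquad \tilde q_j=f''(z_j)q_j,\tag{3}$$
*where $z_j$ lies in one of the closed knot intervals containing $x_j$.*

*Proof.* Let $N_j$ be the hat functions and let $f_I$ be the spline interpolant of $f$, so that $f_L-f_I=\sum_je_jN_j$. On the $j$th interval, $f-f_I$ equals $-\frac12(x-x_{j-1})(x_j-x)$ times an intermediate value of $f''$. The normal equations therefore read
$$\frac{\delta_j+\delta_{j+1}}6\left(2e_j+(Me)_j\right)=\langle f-f_I,N_j\rangle=-\frac{f''(z_j)}{24}\left(\delta_j^3+\delta_{j+1}^3\right).$$
So $(2+M)e=-\tilde q/4$. Since $M$ is stochastic, the Neumann series gives (3). ∎

Now let $n\ge2$. Since $\phi_\theta-\phi_{-\theta}$ is affine, we may replace each neuron having $t<0$ by its negative. This changes neither $\mathcal V$ nor the $c_i$. We then regard $P$ as a probability measure on $\Omega=\mathbb S^{n-1}\times[0,1]$ with density bounded above and below, and write $\|\cdot\|_p$ for the $L_p(P)$ norm.

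The *depth* of $(\alpha,t)$ is $1-t$. The *separation* of $\theta$ and $\theta'$ is $\min_\pm|\theta\pm\theta'|$. Define
$$Tw(\theta)=\langle w,\phi_\theta\rangle,\qquad \Lambda_\theta w=\frac{\langle w,\phi_\theta\rangle}{\langle1,\phi_\theta\rangle},\qquad h=m^{-1/n},\qquad \varepsilon=h^{(n+3)/2}.$$
Thus $\Lambda_\theta w$ is a weighted average of $w$ over the cap where $\phi_\theta>0$, and $\varepsilon^2=h^3/m$.

We use three published results. First, Lemma 1 of [3] writes $f$ on $\mathcal B$ as an affine function plus an integral of the $\phi_\theta$ against a bounded density. Hence
$$|\langle w,f\rangle|\le C\|Tw\|_1\quad\text{if $w$ is orthogonal to the affine functions.}\tag{4}$$

Second, the operator on $\mathbb S^n$ with kernel $\max\{\vartheta^\top y,0\}$ has eigenvalues $O(j^{-(n+3)/2})$ on the harmonics of degree $j$ [8, Appendix D]. Substituting $y=(x,1)/|(x,1)|$ and $\vartheta=(\alpha,-t)/|\theta|$ gives
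$$\|Tw\|_{H^{(n+3)/2}(\mathbb S^{n-1}\times(-2,2))}\le C\|w\|.\tag{5}$$

Third, suppose that every point of $\Omega$ is within a sufficiently small distance $\delta$ of a finite set $X\subset\Omega$. The sampling inequality [9, Theorem 4.1], applied in finitely many charts, gives
$$\|F\|_2+\delta\|\partial_tF\|_2+\delta^{n/2}\|F\|_\infty\le C\delta^{\frac{n+3}2}\|F\|_{H^{(n+3)/2}}+C\delta^{n/2}\Big(\sum_{\theta\in X}F(\theta)^2\Big)^{1/2}.\tag{6}$$

**Lemma 2.** *There are a constant $L_0$ and an event $\mathcal C$ of probability $1-O(1/m)$ on which all separations are at least $m^{-3}/2$ and $|c|\le m^{L_0}\|w\|$ for all $w\in\mathcal V$.*

*Proof.* With probability $1-O(1/m)$, every point $t_j\alpha_j$ is at distance at least $m^{-3}$ from $\partial\mathcal B$ and from all the other hyperplanes. This implies the separation bound. On the ball of radius $m^{-3}$ around $t_j\alpha_j$, the function $w-c_j\phi_j$ is affine. By scaling, $|c_j|\le Cm^{3(n+2)/2}\|w\|$. Subtracting the neurons from $w$ then bounds $a$ and $b$. ∎

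The next lemma bounds the Christoffel function $K(x)=\sup\{w(x)^2:w\in\mathcal V,\ \|w\|\le1\}$ up to the boundary. The proof differentiates a Gram determinant with respect to the radius of the ball.

**Lemma 3.** *For $1/2\le|x|\le1$, we have $\mathbb E[K(x)\mathbf 1_{\mathcal C}]\le Cm\log m$.*

*Proof.* For any finite set of neurons, let $\Phi(x)$ be the vector of features, including $1$ and $x$. Let $G_R=\int_{R\mathcal B}\Phi\Phi^\top dx$ and $\gamma=m^{-2L_0}$. Define
$$\tilde K_R(x)=\Phi(x)^\top(G_R+\gamma I)^{-1}\Phi(x)=\sup\left\{w(x)^2:\|w\|_{L_2(R\mathcal B)}^2+\gamma|c|^2\le1\right\}.$$
This decreases with $R$ and increases when neurons are added. On $\mathcal C$ we have $K\le2\tilde K_1$.

Let $\mathbb E_\mu$ refer to a Poisson process of neurons with constant intensity $\mu$ on $\Omega$. Put $H(\mu)=\mathbb E_\mu\tilde K_1(x)$ for $|x|=1$. This does not depend on $x$ and is nondecreasing in $\mu$. Neurons with $t>R$ vanish on $R\mathcal B$, so rescaling gives
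$$\mathbb E_\mu\tilde K_R(x)\asymp H(R\mu)\qquad\text{for }|x|=R\in[1/2,1].\tag{7}$$
By Jacobi's formula and Hadamard's inequality,
$$\int_{1/2}^1\int_{|x|=R}\tilde K_R(x)\,dS\,dR=\log\frac{\det(G_1+\gamma I)}{\det(G_{1/2}+\gamma I)}\le\dim(\Phi)\log(C/\gamma).$$
Applying $\mathbb E_{2\mu}$ and (7) yields $H(\mu)\le C(1+\mu)\log m$.

Finally, take $\mu=Cm$ so large that the process contains a Poisson process of intensity $2mP$. The latter has at least $m$ points with probability at least $1/2$. By monotonicity, the original sample satisfies $\mathbb E\tilde K_1(x)\le2\mathbb E_\mu\tilde K_{|x|}(x)\le CH(\mu)$. ∎

The next two lemmas are variants of the localization and saturation estimates of [5], adapted to samples in which some neurons are very close together.

**Lemma 4.** *Consider any set of at most $m$ neurons. Let $J$ index neurons that have depth at least $d\ge1/m$ and separation at least $s\in[m^{-4},h]$ from all the others. Let $\hat f_1$ be integrable and supported in $\{|\omega|\le1/h\}$. For each fixed $L$ and large $m$, every network $w$ satisfies*
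$$|c_J|\le m^{o(1)}s^{-3/2}d^{-(n+2)/2}\|w-f_1\|+m^{-L}\left(|c|+\|\hat f_1\|_{L_1}\right).$$

*Proof.* Fix a small $\nu>0$ and a large integer $Q$, and put $\varsigma=m^{-\nu}sd$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(Q-2)}(0)=1$, and a nonzero even function $\chi_0\ge0$ in $C_c^\infty(-1/2,1/2)$. Let $\pi_j$ be the projection onto $\alpha_j^\perp$. For $j\in J$, set
$$\psi_j(x)=\chi^{(Q)}\left(\frac{\alpha_j^\top x-t_j}{\varsigma}\right)\chi_0\left(\frac{|\pi_jx|}d\right).$$
This function is supported in a cylinder inside $\mathcal B$ and is orthogonal to the affine functions. Moreover,
$$\langle\psi_j,\phi_j\rangle\asymp\varsigma^2d^{n-1},\qquad\|\psi_j\|^2\asymp\varsigma d^{n-1}.$$

We claim that $\langle\psi_j,\phi_i\rangle$ is $O(m^{-\nu Q})$ for $i\ne j$, and that the same holds for $\langle\psi_j,\psi_i\rangle$ if also $i\in J$. Let $\vartheta=|\pi_j\alpha_i|$.

If $\vartheta\le s/10$, choose the sign of $\theta_i$ so that $|\alpha_i-\alpha_j|\le s/7$. Then $|t_i-t_j|\ge6s/7$, so $|\alpha_i^\top x-t_i|>\varsigma$ on the cylinder. Both inner products vanish.

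If $\vartheta>s/10$, the vector $\xi=\alpha_j-(\alpha_i^\top\alpha_j)\pi_j\alpha_i/\vartheta^2$ satisfies $\xi^\top\alpha_j=1$, $\xi^\top\alpha_i=0$, and $|\xi|=1/\vartheta$. Integrate by parts $Q$ times along $\xi$. The derivatives fall only on the factors $\chi_0$, which gives the bound $C(\varsigma/(sd))^Q=Cm^{-\nu Q}$.

Integrating by parts along $\alpha_j$ similarly gives $|\langle\psi_j,f_1\rangle|\le Cm^{-\nu Q}\|\hat f_1\|_{L_1}$. For large $Q$, the Gram matrix of the $\psi_j$ has norm at most $C\varsigma d^{n-1}$. Testing $w-f_1$ against all the $\psi_j$ therefore gives
$$\varsigma^2d^{n-1}|c_J|\le C(\varsigma d^{n-1})^{1/2}\|w-f_1\|+Cm^{1-\nu Q}\left(|c|+\|\hat f_1\|_{L_1}\right).$$
Take $Q$ large in terms of $\nu$ and $L$. Since $\nu$ is arbitrary, the lemma follows. ∎

**Lemma 5.** *Under the hypotheses of Theorem 2, $\|f-f_L\|\succeq\varepsilon$ w.h.p.*

*Proof.* There are a constant $d>0$ and a bounded function $\psi$, supported in $(1-d)\mathcal B$ and orthogonal to the affine functions, with $\langle\psi,f\rangle=1$. Testing $f-f_L$ against $\psi$ shows that either $\|f-f_L\|\ge1/C$, or the neurons of depth at least $d$ have $\sum|c_j|\ge1/C$. Only the second case needs attention.

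Let $s_j$ be the minimum of $h$ and the separations of $\theta_j$ from the other neurons. Group the neurons according to $s\le s_j<2s$, where $s=h,h/2,\dots$. On $\mathcal C$ there are $O(\log m)$ groups. The expected size of a group is at most $Cm^2s^n$, so w.h.p. all groups have size $\preceq m^2s^n$.

Let $\hat f_1$ be the restriction of $\hat f$ to $\{|\omega|\le1/h\}$. Apply Cauchy–Schwarz and Lemma 4, with $L=L_0+1$, to each group. Since $n\ge3$,
$$1\preceq\sum_sms^{(n-3)/2}\|f_L-f_1\|\preceq\varepsilon^{-1}\|f_L-f_1\|.$$
Assumption 1 gives $\|f-f_1\|\le Ch^{3/2}\varepsilon$, which completes the proof. ∎

### D. Proof of Theorem 1

Two nearly coincident knots let the spline make what is almost a jump. Least squares uses a jump of order $m^{-2}$, and the smallest spacing also has order $m^{-2}$. We now make this precise.

Let $\xi_1,\dots,\xi_{m+1}$ be independent standard exponential variables, and realize the knots through $\int_{x_{j-1}}^{x_j}p=\xi_j/\sum_i\xi_i$. Let $\bar x_j$ be the $j/(m+1)$ quantile of $p$. W.h.p., uniformly in $j$,
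$$x_j=\bar x_j+o(1),\quad\delta_j=\frac{(1+o(1))\xi_j}{mp(\bar x_j)},\quad\xi_j\le2\log m,\quad\xi_j+\xi_{j+1}\ge m^{-2/3}.\tag{8}$$
On $(x_{j-1},x_j)$ we then have $f_L'-f'=Y_j+o(1)$, where $Y_j=(e_j-e_{j-1})/\delta_j$.

*Truncation.* By (2), the $l$th term of (3) contributes at most
$$\frac{C2^{-l}}{m\xi_j}\sum_{|i-j|\le l+1}\xi_i^2\tag{9}$$
in absolute value to each of $e_j/\delta_j$ and $e_{j-1}/\delta_j$. The summands with $i=j$ total $O(\log(m)/m)$. For the others, we use that $\mathbb P(A>ym\xi_j)\le\mathbb E[A]/(ym)$ when $A\ge0$ is independent of $\xi_j$.

A union bound over $j$ now has two consequences. The terms with $l>L$ contribute more than $y$ to some $Y_j$ with probability at most $CL2^{-L}/y+o(1)$. Also, the maximum over $j$ of the sum of (9) over all $l$ is bounded in probability.

Fix $L\ge1$ and discard the terms with $l>L$. We may also discard the indices within $L+2$ of either end, since each such $Y_j$ tends to zero in probability.

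*Decoupling.* In the expression for $Y_j$, replace every $\delta_i$ by $\xi_i/(mp(\bar x_j))$ and every $f''(z_i)$ by $f''(\bar x_j)$. The entries of $M$ and $q$ are nonnegative and change by factors $1+o(1)$. So $Y_j$ changes by $o(1)$ times the sum of (9), which is uniformly negligible.

Next, set $\xi_j=0$ in the numerator $e_j-e_{j-1}$. By (8), the entries of $M$ change by at most $m^{2/3}\xi_j$, and those of $q$ change by at most $Cm^{-2}\xi_j\log m$. So $Y_j$ changes by $O(m^{-1/3}\log^2m)$.

A zero spacing disconnects the two sides, and $Y_j$ has become
$$\tilde Y_j=-\frac{f''(\bar x_j)}{mp(\bar x_j)}\cdot\frac{W_j^+-W_j^-}{\xi_j}.$$
Here $W_j^\pm$ is the series for $W$, truncated at $l=L$ and evaluated at $\xi_{j\pm1},\dots,\xi_{j\pm(L+1)}$. The variables $W_j^+$, $W_j^-$, and $\xi_j$ are independent. Put $\kappa_L=\mathbb E|W_j^+-W_j^-|$.

*Poisson approximation.* For $\bar x_j\in I$, let $B_j$ be the event that $\tilde Y_j\notin(-y_-(\bar x_j),y_+(\bar x_j))$. Since $W_j^+-W_j^-$ is symmetric and square integrable,
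$$\mathbb P(B_j)=\frac{\kappa_L|f''(\bar x_j)|}{2mp(\bar x_j)}\left(\frac1{y_-(\bar x_j)}+\frac1{y_+(\bar x_j)}\right)+O(m^{-2}).$$
These probabilities form a Riemann sum for $\frac{\kappa_L}2\int_I|f''|(1/y_-+1/y_+)$.

Each $B_j$ is independent of the family of $B_i$ with $|i-j|>2L+2$. Hence [10, Theorem 1] gives
$$\Big|\mathbb P(\text{no $B_j$ occurs})-e^{-\sum_j\mathbb P(B_j)}\Big|\le\sum_{|i-j|\le2L+2}\mathbb P(B_i)\mathbb P(B_j)+\sum_{0<|i-j|\le2L+2}\mathbb P(B_i\cap B_j).$$
Outside an event of probability $O(m^{-3})$, the variables determining $B_i$ and $B_j$ are at most $3\log m$. Then $B_i\cap B_j$ forces $\xi_i,\xi_j\le C\log^2(m)/m$. So the right side is $O(\log^4(m)/m)$.

The resulting limit is continuous in the endpoints of $I$ and under uniform perturbations of $1/y_\pm$. Such perturbations absorb the discarded errors. Letting $L\to\infty$, so that $\kappa_L\to\kappa$, proves the theorem. ∎

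### E. Proof of Theorem 2

A neuron of depth about $1/m$ has height about $1/m$. To remove a residual of size $\varepsilon$ from its cap, it needs a weight of size $m\varepsilon=m^{(n-3)/(2n)}$. The difficulty is to show that the residual is this large at the boundary, which Lemma 5 does not imply. We resample a sparse set of neurons and show that the residual on a cap must fluctuate at this scale.

Fix a sufficiently small $\eta>0$ and set
$$\lambda=m^\eta,\qquad\Gamma=\lambda^{n+6},\qquad\ell=h/\lambda,\qquad k=m\Gamma^{-4n}.$$
Every positive power of $\lambda$ dominates the factors hidden in $\preceq$.

**Step 1: Splitting the sample.** Let $Z\subset\Omega$ be the set of parameters with depth in $[\lambda/m,2\lambda/m]$. Neurons in $Z$ are called *rim* neurons.

Partition $\mathbb S^{n-1}\times[0,1-1/\lambda]$ into $\asymp k$ cells with sides $\asymp k^{-1/n}=\Gamma^4h$. Each cell is the product of an interval and a radially projected grid square from the surface of a cube. In each nonempty cell $Q$, call the neuron of smallest index the *candidate*. Let $U_Q$ be the set of points of $Q$ at distance more than $\ell$ from the complement of $Q$ in $\mathbb S^{n-1}\times\mathbb R$ and from the non-candidates in $Q$. The candidate is *free* if it lies in $U_Q$ and $P(U_Q)\ge P(Q)/2$.

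Let $J$ index the free neurons. Write $U_j$ for the corresponding sets, and let $U=\bigcup_{j\in J}U_j$. The neurons that are neither free nor rim form the *bulk*.

Let $\mathcal F$ be generated by the positions of the bulk neurons, the indices of the free and rim neurons, and the cells of the free neurons. Given $\mathcal F$, the free and rim neurons are independent, with laws $P_j=P(\cdot\mid U_j)$ and $P_Z=P(\cdot\mid Z)$. We write $\mathbb E'$ and $\mathbb P'$ for conditioning on $\mathcal F$.

Let $\mathcal V_0$ be the network space of the bulk. Let $\mathcal V_1$ be that of the bulk and the free neurons, and let $\mathcal V_{-j}$ omit the free neuron $j$ from $\mathcal V_1$. Denote the orthogonal projections by $\Pi_0,\Pi_1,\Pi_{-j}$, and the residuals of $f$ by $r_0,r_1,r_{-j}$. For $\zeta\in Z$, let $K_\zeta\in\mathcal V_0$ represent $\Lambda_\zeta$ on $\mathcal V_0$.

The following $\mathcal F$-measurable statements hold w.h.p., and we assume them from now on.

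- (a) There are $\asymp\lambda$ rim neurons, and $P(\Omega\setminus U)\preceq1/\lambda$.
- (b) Every point of $\Omega$ is within $h\log m$ of a bulk neuron.
- (c) We have $|c|\le m^{L_0}\|w\|$ on $\mathcal V_0$, and $\|r_0\|\succeq\varepsilon$.
- (d) We have $\int\|K_\zeta\|^2dP_Z(\zeta)\preceq m$.

Indeed, Chernoff bounds give the number of rim neurons and show that every cell contains $\asymp m/k$ neurons. Then $P(U_Q)\ge(1-C/\lambda)P(Q)$, and Markov's inequality gives (a). Also, w.h.p. every ball of radius $h\log m$ centered in $\Omega$ contains at least $\log m$ non-rim neurons. It meets only $O(1)$ cells, which gives (b). Since $\mathcal V_0\subset\mathcal V$, Lemmas 2 and 5 give (c). Finally, $\|K_\zeta\|^2\le\Lambda_\zeta K$ by Jensen's inequality, so Lemma 3 gives (d).

If $w\perp\mathcal V_0$, then $Tw$ vanishes on the bulk. So (5), (6), and (b) give
$$\|Tw\|_2+h\|\partial_tTw\|_2\preceq\varepsilon\|w\|,\qquad\|Tw\|_\infty\preceq h^{3/2}\|w\|.\tag{10}$$

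For $w\in\mathcal V_1$, (c) gives $|c|\le Cm^{L_0+1}(\|w\|+|c_J|)$. Apply Lemma 4 with $s=\ell$, $d=1/\lambda$, $f_1=0$, and $L=L_0+2$. For every position of the free neurons, we obtain
$$h^3|c_J|^2\le\Gamma\|w\|^2\qquad\text{for }w\in\mathcal V_1.\tag{11}$$
Let $D_j=\|\phi_j-\Pi_{-j}\phi_j\|^2$. Taking $w=\phi_j-\Pi_{-j}\phi_j$ in (10) and (11), and noting that $Tw(\theta_j)=D_j$, yields
$$h^3/\Gamma\le D_j\preceq h^3.\tag{12}$$

**Step 2: The free neurons barely interact.** Fix $\zeta\in Z$. Define
$$u=Tr_0,\qquad v(\theta)=\Lambda_\zeta(\phi_\theta-\Pi_0\phi_\theta)=\Lambda_\zeta\phi_\theta-TK_\zeta(\theta).$$
Define $u_j$ and $v_j$ in the same way with $\mathcal V_{-j}$ in place of $\mathcal V_0$. These two functions do not depend on $\theta_j$. The formula for adding one feature to a projection gives
$$\Lambda_\zeta r_{-j}=\Lambda_\zeta r_1+X_j,\qquad X_j=u_j(\theta_j)v_j(\theta_j)/D_j.\tag{13}$$

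For $z\in\{u,v\}$ and $\theta\in U_j$, put $\tilde z(\theta)=(\mathbb E'|z_j(\theta)-z(\theta)|^2)^{1/2}$. Put $\tilde z=0$ outside $U$. We claim that
$$\|\tilde z\|_2\preceq\Gamma^{-5}\|z\|_2.\tag{14}$$

If $z=u$, let $y=r_0-r_1$. If $z=v$, let $y+K_\zeta$ be the representer of $\Lambda_\zeta$ on $\mathcal V_1$. In both cases,
$$y\in\mathcal V_1,\qquad y\perp\mathcal V_0,\qquad\langle y,\phi_j\rangle=z(\theta_j),\qquad z_j=z-T\Pi_{-j}y.$$
Let $c_j$ be the coefficients of $y$. Then $\|y\|^2=\sum_{j\in J}c_jz(\theta_j)$, so (11) implies
$$\mathbb E'\|y\|^2\le\Gamma h^{-3}\sum_{j\in J}\mathbb E'z(\theta_j)^2\le C\Gamma h^{-3}k\|z\|_2^2.$$
By (11) and (12), $\sum_j\|y-\Pi_{-j}y\|^2=\sum_jc_j^2D_j\preceq\Gamma\|y\|^2$. The sets $U_j$ are disjoint, so (10) gives
$$\|\tilde z\|_2^2\le2\mathbb E'\|Ty\|_2^2+2\sum_j\mathbb E'\|T(y-\Pi_{-j}y)\|_2^2\preceq\varepsilon^2\Gamma\,\mathbb E'\|y\|^2\preceq\Gamma^2\frac km\|z\|_2^2.$$
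This proves (14), because $k/m\le\Gamma^{-12}$.

**Step 3: The function $u$ is often large.** By (4) and (10),
$$\|r_0\|^2=\langle r_0,f\rangle\le C\|u\|_1\le C\|u\|_2\preceq\varepsilon\|r_0\|.$$
Together with (c) and (10), this gives
$$\varepsilon^2\preceq\|u\|_1\le\|u\|_2\preceq\varepsilon^2,\qquad\|\partial_tu\|_2\preceq\varepsilon^2/h.$$
The Paley–Zygmund inequality now shows that $P(|u|\ge\|u\|_1/2)\succeq1$.

Let $U^*$ be the set of points $\theta\in U_j$, for $j\in J$, such that
$$\tfrac14\|u\|_1\le|u(\theta)|\le\lambda\varepsilon^2,\qquad\tilde u(\theta)\le\Gamma^{-2}\varepsilon^2,\qquad\int(u^2+\tilde u^2)\,dP_j\le\lambda^2\varepsilon^4.\tag{15}$$
By (a), (14), and Markov's inequality, all these requirements except the first lower bound hold outside a set of measure $\preceq1/\lambda$.

Write $\theta^{(i)}=(\alpha,t+i\ell)$ for $0\le i\le n$. The bound on $\partial_tu$ shows that $|u(\theta^{(i)})-u(\theta)|\le\|u\|_1/4$ outside a set of measure $\preceq\lambda^{-2}$. Hence there is an $\mathcal F$-measurable set $\mathcal G$, with $P(\mathcal G)\succeq1$, such that
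$$\theta^{(0)},\dots,\theta^{(n)}\in U^*\qquad\text{for all }\theta\in\mathcal G.$$
After discarding at most half of $\mathcal G$, all its points have depth $\succeq1$. This set does not depend on $\zeta$.

**Step 4: The function $v$ has a kink.** For $\zeta\in Z$ with direction $\beta$, let
$$S_\zeta=\{(\alpha,t)\in\Omega:\ell/3\le\alpha^\top\beta-t\le2\ell/3\}.$$
Under $P_Z$, the density of $\alpha^\top\beta$ at $z$ is $\asymp(1-z^2)^{(n-3)/2}$. So the $P_Z$-average of $P(\mathcal G\cap S_\zeta)$ is $\succeq\ell$, while $P(S_\zeta)\le C\ell$ always. Also, the average number of bulk neurons with $|\alpha_i^\top\beta-t_i|\le h$ is at most $Cmh$. With (d) and Markov's inequality, we obtain an $\mathcal F$-measurable set $Z^*$, with $P_Z(Z^*)\succeq1$, on which
$$P(\mathcal G\cap S_\zeta)\succeq\ell,\qquad\|K_\zeta\|^2\preceq m,\qquad\#\{i\text{ in the bulk}:|\alpha_i^\top\beta-t_i|\le h\}\preceq mh.\tag{16}$$
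Fix $\zeta\in Z^*$. Its cap lies within $2\sqrt{\lambda/m}=o(\ell)$ of $\beta$, since $n\ge3$ and $\eta$ is small.

We first bound $v$ from above. Choose $\psi$, supported in the ball of radius $h/2$ around $(1-h/2)\beta$, such that $|\psi|\le Ch^{-n}$ and $\langle\psi,w\rangle=\Lambda_\zeta w$ for affine $w$. An affine function times the indicator of that ball will do. Then $\|\psi\|^2\le Cm$.

The function $e(\theta)=\Lambda_\zeta\phi_\theta-T\psi(\theta)$ is $O(h)$, and it vanishes unless $|\alpha^\top\beta-t|\le h$. Since $v$ vanishes on the bulk, $v-e=T(\psi-K_\zeta)$ equals $-e$ there. So (5), (6), and (16) give
$$\|v\|_2\preceq\|e\|_2+\varepsilon\sqrt m+m^{-1/2}(mh\cdot h^2)^{1/2}\preceq h^{3/2}.\tag{17}$$

For the lower bound, let $\Delta$ be the forward difference in $t$ with step $\ell$. For $\theta\in S_\zeta$, we have $\Lambda_\zeta\phi_\theta\ge\ell/4$ and $\Lambda_\zeta\phi_{\theta^{(i)}}=0$ for $i\ge1$. On the other hand, $n\ge(n+3)/2$, so (5) gives
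$$\|\Delta^nTK_\zeta\|_2^2\le C\ell^{n+3}\|K_\zeta\|^2\preceq\lambda^{-n}\ell^3.$$
Thus $|\Delta^nv|\ge\ell/8$ on $S_\zeta$, outside a set of measure $\preceq\lambda^{-n}\ell$. Wherever this holds, $|v(\theta^{(i)})|\ge2^{-n-3}\ell$ for some $i\le n$.

By (14) and (17), the set where $|v|>\lambda^2\ell$ or $\tilde v>\Gamma^{-2}\ell$ has measure $\preceq\ell/\lambda$. Now select the most frequent shift $i$ on $\mathcal G\cap S_\zeta$, and then the more frequent sign of $uv$. This gives an $\mathcal F$-measurable set
$$A\subset U^*\cap\{|\alpha^\top\beta-t|\le n\ell\},\qquad P(A)\succeq\ell,$$
on which $uv$ has constant sign and
$$2^{-n-3}\ell\le|v|\le\lambda^2\ell,\qquad\tilde v\le\Gamma^{-2}\ell.\tag{18}$$
Replacing $\Lambda_\zeta$ by its negative if necessary, we take $uv>0$ on $A$.

**Step 5: The residual on the cap is rarely small.** Each free neuron that lands in $A$ pushes $F=\Lambda_\zeta r_1$ in the same direction, up to a small error. The number of such neurons fluctuates, and so $F$ must fluctuate too. This argument is related in spirit to Chatterjee's perturbation method [11] and to the comparison of add-one costs in [12].

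Let $p_j=P_j(A)$, $N=\sum_jp_j$, and $\Xi=\sum_j(\mathbf 1_A(\theta_j)-p_j)$. The set $A$ has thickness at most $2n\ell$ in $t$, so
$$p_j\le C\ell k^{1/n}\le\Gamma^{-4},\qquad N\succeq k\ell,\qquad\mathbb E'\Xi^2\le N.$$

By (12), (15), and (18), there is a deterministic $\gamma\succeq\ell/m$ such that $uv/D_j\ge\gamma$ on $A$. For $\theta\in A\cap U_j$, it follows that
$$\mathbb E'[(\gamma-X_j)_+\mid\theta_j=\theta]\le\Gamma h^{-3}\left(\tilde u|v|+|u|\tilde v+\tilde u\tilde v\right)\le\frac{3\lambda^2}\Gamma\cdot\frac\ell m=o(\gamma).\tag{19}$$

If $p_j>0$, then (15) gives $\mathbb E'u_j(\theta_j)^2\le2\lambda^2\varepsilon^4$. By (14) and (17), $\sum_j\mathbb E'v_j(\theta_j)^2\preceq kh^3\preceq\lambda^3\ell^2N$. Two applications of Cauchy–Schwarz give
$$\sum_jp_j\mathbb E'|X_j|\preceq\Gamma h^{-3}\cdot\lambda\varepsilon^2\cdot(\Gamma^{-4}N)^{1/2}(\lambda^3\ell^2N)^{1/2}=\frac{\lambda^{5/2}}\Gamma\cdot\frac{N\ell}m.\tag{20}$$
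So this sum is $o(\gamma N)$.

Set $\tau=\gamma\sqrt N/\lambda$. For small $\eta$ we have $N\ge\lambda^2$, and so $\tau\ge\gamma$. Let $\Psi$ clip its argument to $[-2\tau,2\tau]$, and put $Y_j=\Psi(F+X_j)-\Psi(F)$. Since $\Psi$ is nondecreasing and $1$-Lipschitz,
$$|Y_j|\le|X_j|,\qquad Y_j\ge\gamma\mathbf 1(|F|\le\tau)-(\gamma-X_j)_+.$$
By (13), $F+X_j$ does not depend on $\theta_j$. Therefore
$$\sum_j\mathbb E'\left[Y_j(\mathbf 1_A(\theta_j)-p_j)\right]=-\mathbb E'[\Psi(F)\Xi]\le2\tau\sqrt N.$$
By (19) and (20), the left side is at least
$$\gamma\,\mathbb E'\left[\mathbf 1(|F|\le\tau)(N+\Xi)\right]-o(\gamma N)\ge\gamma N\,\mathbb P'(|F|\le\tau)-\gamma\sqrt N-o(\gamma N).$$
Dividing by $\gamma N$ shows that, uniformly over $\zeta\in Z^*$,
$$\mathbb P'(|\Lambda_\zeta r_1|\le\tau)=o(1),\qquad\text{where }\tau\succeq\lambda^{-5/2}\Gamma^{-2n}\varepsilon.\tag{21}$$

**Step 6: A rim neuron has a large weight.** There are $\asymp\lambda$ rim neurons and $P_Z(Z^*)\succeq1$. So w.h.p. one of them lies in $Z^*$, and we let $\zeta$ be the first. Given $\mathcal F$, it is independent of the free neurons. By (21), $|\Lambda_\zeta r_1|>\tau$ w.h.p.

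Let $c_i$ now be the coefficients of $f_L$. We have $f_L-\Pi_1f=\sum_{i\text{ rim}}c_i(\phi_i-\Pi_1\phi_i)$ and $f-f_L\perp\phi_\zeta$. Hence
$$\tau\langle1,\phi_\zeta\rangle<|\langle r_1,\phi_\zeta\rangle|\le\sum_{i\text{ rim}}|c_i|\,\|\phi_i\|\,\|\phi_\zeta\|.$$
A neuron of depth $d$ has $\langle1,\phi\rangle\asymp d^{(n+3)/2}$ and $\|\phi\|^2\asymp d^{(n+5)/2}$. Here $d\asymp\lambda/m$, so (1) gives
$$E_m\ge\frac{\tau m}{C\lambda^2}\succeq\lambda^{-9/2}\Gamma^{-2n}m^{(n-3)/(2n)}.$$
Taking $\eta$ small in terms of $\epsilon$ and $n$ completes the proof. ∎

### F. Proof of Proposition 1

Let $r$ be the residual of the fit with the first $m-1$ neurons. We claim that, with positive probability, $r$ does not vanish identically on $\partial\mathcal B$.

If it does vanish there, then the fitted network is $C^1$ on the sphere. Almost surely each neuron has a kink on the sphere that no other neuron shares, so all its weights $c_i$ are zero. Then $r$ is the residual $r_*$ of the best affine fit, and $Tr_*(\theta_1)=0$. If this held almost surely, (4) would give $\|r_*\|^2=\langle r_*,f\rangle=0$. That is impossible because $f$ is not affine, and the claim follows.

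Now add $\theta_m=(\alpha,1-d)$. Since $0\le\phi_m\le d$,
$$|c_m|\ge\frac{|\langle r,\phi_m\rangle|}{\|\phi_m\|^2}\ge\frac{|\Lambda_{\theta_m}r|}d.$$
As $d\to0$, we have $\Lambda_{\theta_m}r\to r(\alpha)$. By (1) and Fatou's lemma,
$$\liminf_{y\to\infty}y\,\mathbb P(E_m>y)\ge C^{-1}\,\mathbb E\int_{\partial\mathcal B}|r|\,dS>0.\qquad∎$$

## III. Application to Policy Evaluation

### A. General Theory

The large errors in Theorem 1 occur on very short intervals. They matter for control because a scalar trajectory must cross every interval between its initial state and its target.

Consider the system $\dot x=F(x)+G(x)u$ on $[-1,1]$, with $F$ and $G$ continuous and running cost $q(x)+u^2/2$. Let $V\in C^2$ be the value function of a policy. Exact policy improvement gives $u=-GV'$, with closed-loop velocity $F_+=F-G^2V'$. Suppose that the values of $V$ are known exactly, that $V_L$ is their least-squares fit, and that we apply $u=-GV_L'$. Solutions are understood in the sense of Filippov.

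**Corollary 1.** *Let Assumption 2 hold, and suppose that $F_+<0$ on $[z,x_0]$. The probability that a solution starting from $x_0$ reaches $z$ converges, as $m\to\infty$, to*
$$\exp\left(-\frac\kappa2\int_z^{x_0}\frac{G^2|V''|}{|F_+|}\,dx\right).$$

*Proof.* The velocity is $F_+-G^2(V_L'-V')$. Put $y_-=|F_+|/G^2$ and fix $\nu\in(0,1)$. If $V_L'-V'>-(1-\nu)y_-$ a.e. on $[z,x_0]$, then the velocity is at most $\nu F_+$, and $z$ is reached. If $V_L'-V'>-(1+\nu)y_-$ fails on a set of positive measure, then the velocity is positive on an open subinterval. No solution crosses that subinterval from right to left. Apply Theorem 1 to both events, with $y_+=\infty$, and let $\nu\to0$. ∎

The theorem of [3] also bounds the output parameters. Enforcing that bound during the fit removes the failure in every dimension.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $P_{\min}$ be the minimum of the original density. Let $w$ minimize $\|f-w\|$ over networks with $|c_i|\le8\pi^2\rho/(mP_{\min})$ for all $i$. Then $\operatorname{ess\,sup}_{\mathcal B}|\nabla w-\nabla f|\to0$ in probability.*

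*Proof.* The importance sampling network of [3] is feasible, so $\|w-f\|\to0$ in probability. Next, $|\nabla w(x)-\nabla w(x')|$ is at most $C$ times the fraction of hyperplanes that separate $x$ from $x'$. By the uniform law of large numbers for VC classes, this fraction is w.h.p. at most $C|x-x'|+o(1)$, uniformly in $x$ and $x'$. Also, $\nabla f$ is Lipschitz.

So if the gradient error exceeds a fixed $y>0$, then one directional derivative of $w-f$ exceeds $y/2$ throughout a ball in $\mathcal B$ whose radius does not depend on $m$. This bounds $\|w-f\|$ away from zero, which has probability tending to zero. ∎

### B. Example

The experiment in [3] uses $F=0$, $G=1$, the policy $u=-\tanh(5x)$, and
$$V(x)=\tfrac15\log\cosh(5x).$$
This is the value function for $q(x)=\frac12\tanh^2(5x)$, which we use in place of the cost $x^2/2$ listed there. Exact policy improvement leaves the policy unchanged, and it steers every state to the origin.

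For the least-squares network, Theorem 1 and Corollary 1 give, for $0<z<x_0\le1$,
$$\mathbb P(E_m\le y)\to e^{-2\kappa\tanh(5)/y},\qquad\mathbb P(\text{$z$ is reached from $x_0$})\to\left(\frac{\tanh(5z)}{\tanh(5x_0)}\right)^{\kappa/2}.$$
The second limit tends to zero with $z$. So the state is trapped at a random distance from the origin, and this distance does not vanish as the network grows. With the same neurons, both the network of [3] and the constrained fit reach every fixed $z>0$ w.h.p.

## IV. Conclusion

Random shallow ReLU networks can approximate gradients uniformly, but unregularized least squares on function values need not find such an approximation. Its gradient error has a nondegenerate Fréchet limit in dimension one and diverges polynomially in dimensions four and higher. The scalar errors are enough to trap the closed loop, and bounding the output parameters restores convergence.

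Several questions remain open. We have not decided whether $E_m\to0$ in probability for $n=2$ or $n=3$, and we have no upper bound matching Theorem 2. The errors found for $n\ge4$ lie at the boundary of the ball, so interior errors and other domains may behave differently. Least-squares fits of Bellman residuals also require a separate analysis.
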